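# NONLOCAL SEARCH IN THE NEWTONIAN FIELD OF ITS OWN TRIALS: BALAYAGE AND A LOGARITHMIC LAW OF LOCALIZATION

Claude

*Autonomous unpublished manuscript*

A random search on the torus is studied in which each trial above a given level leaves a point charge, and the next trial is drawn locally from the Boltzmann density of the Newtonian potential of these charges. For a continuous objective function and all but countably many levels between its extreme values, three statements hold almost surely. The normalized charge converges to the balayage of the uniform measure onto the domain above the level. The number of trials in this domain among the first $N$ is asymptotic to an explicit multiple of $\ln N$. The trials concentrate at the points from which Brownian motion takes longest, on average, to reach the domain. With a self-adjusting level, the mean of the observed values converges to the global minimum of any continuous function.

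## 1. INTRODUCTION

Kaplinskii, Pesin, and Propoi [1] steer the search for a minimum of a nonsmooth function by a Newtonian potential whose sources are the excesses of the function over a level. They distinguish two stages. The search point must first leave the nonperspective domain, where the function is large, and must then localize a solution. Their theorem concerns the first exit from the domain. It does not say how often the point returns or where the search settles.

We answer these questions for a search on the torus that retains all its sources. As in [1], the singularity of the kernel is placed at the search point, and the potential serves as a Liapunov function. It turns out that repulsion alone performs both stages. The charges arrange themselves as on a conductor and create a well in the perspective domain. The shape of this well is given by the mean exit time of Brownian motion, and its depth grows as $\ln N$ without any prescribed cooling schedule.

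The closest results in potential theory concern greedy, or Leja, sequences, in which each new charge minimizes the potential over the whole conductor. Such sequences converge to the equilibrium measure [2], and rates are known for the Green kernel of a closed manifold [3]. A randomized variant samples from the whole conductor [4]. Our search moves only locally and learns the conductor only by evaluating the objective. It can be detained in local wells for exponentially long times.

Repulsion from the past also underlies the true self-avoiding walk [5] and metadynamics [6]. Equidistribution is known for self-repelling diffusions with smooth finite-rank kernels and a deposition rate independent of position [7, 8]. Self-repellent samplers on finite graphs are studied in [9]. Here the kernel is singular, deposition stops on part of the space, and the trials concentrate. We know of no earlier limit law for such a process.

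## 2. STATEMENT OF THE PROBLEM

Let $M=R^n/Z^n$, $n\geqslant2$, with distance $d$ and open balls $B(x,r)$. The problem is

$$f(x)\to\min,\qquad x\in M,$$

where $f$ is continuous. A problem on a cube is brought to this form by reflection.

The Newtonian kernel of $M$ is defined by

$$-\Delta G=\delta_0-1,\qquad \int_M G\,dx=0,\qquad G(0)=+\infty .$$

It is even, integrable, and bounded below.

Fix $0<\alpha<1/4$, $0<a\leqslant b$, and an initial point $X^0$. The trial $X^N$ receives a charge $w^N\in\{0\}\cup[a,b]$, which may depend on the entire history up to $X^N$. Put

$$\mu^N=\sum_{j\leqslant N}w^j\delta_{X^j},\qquad \varphi^N=G*\mu^N .$$

Let $Q(N)$ be the total charge $\mu^N(M)$, and let $K(N)$ be the number of charged trials. A step of the search consists of two draws:

$$U^N\ \text{is uniform in }B(X^N,\alpha);\qquad X^{N+1}\ \text{has density proportional to } e^{-\varphi^N}\text{ on }B(U^N,\alpha). \tag{1}$$

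For a fixed potential, this is an auxiliary-variable Gibbs step of the kind used in the proximal sampler [10].

The principal charging rule uses the sources of [1]. For constants $c$ and $\varepsilon>0$, it is

$$D=\{x\mid f(x)-c>\varepsilon\},\qquad w^N=[f(X^N)-c]\,1_D(X^N). \tag{2}$$

We call $D$ the nonperspective domain. Each step requires one value of $f$.

To describe the limit, let $\beta_t$ be Brownian motion on $M$ with generator $\Delta$. For a nonempty open set $F$, let $\tau_F$ be its entrance time and put

$$u_F(x)=E_x\tau_F .$$

Let $\nu_F$ be the law of $\beta_{\tau_F}$ when $\beta_0$ is uniform. This is the balayage of the uniform measure onto $F$. It consists of Lebesgue measure on $F$ and a measure of mass $|M\setminus F|$ on $\partial F$. For the domain $D$ we write

$$u=u_D,\qquad \nu=\nu_D,\qquad \bar u=\int_M u\,dx,\qquad u^*=\max_M u .$$

If $\partial D$ is smooth, then $u$ is the torsion function: $-\Delta u=1$ outside $\overline D$, and $u=0$ on $\overline D$.

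We call $D$ *stable* if $\int u_{D^r}\,dx\to\bar u$ as $r\to0$, where $D^r$ is the open $r$-neighborhood of $D$. This is a form of Keldysh's stability of the Dirichlet problem. It holds for a Lipschitz boundary, because Brownian motion then enters $D$ immediately after touching $\overline D$.

For any continuous $f$, the set $\{f>l\}$ is stable for all but countably many $l<\max f$. Indeed, $\int u_{\{f>l\}}\,dx$ is monotone in $l$, and a sufficiently small neighborhood of $\{f>l\}$ lies in $\{f>l'\}$ whenever $l'<l$. Stability therefore holds at each continuity point of this monotone function.

## 3. LEAVING OF THE NONPERSPECTIVE DOMAIN

The first estimate holds for every charging rule.

**THEOREM 1.** Let the process (1) use any nonanticipating charges $w^j\in\{0\}\cup[a,b]$. Then, for each $N\geqslant2$, with probability at least $1-N^{-2}$, either $K(N)=0$ or

$$W_2\left(\frac{\mu^N}{Q(N)},\,dx\right)\leqslant C\left[K(N)^{-1/n}+\left(\frac{\ln N}{K(N)}\right)^{1/2}\right]. \tag{3}$$

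Here $W_2$ is the quadratic Wasserstein distance and $C=C(n,\alpha,a,b)$.

If a ball of radius $r<1/2$ contains no charge, the square of the left side of (3) is at least a constant times $r^{n+2}$. Consequently,

$$K(N)\leqslant C\left[r^{-n(n+2)/2}+r^{-n-2}\ln N\right].$$

Under rule (2), this bounds both the first exit time and the total number of returns, provided $D$ misses such a ball.

When $K(N)$ is of order $\ln N$, estimate (3) no longer identifies the distribution of the charges. The next theorem does.

**THEOREM 2.** Let:

1) $D\subset M$ be nonempty, open, and stable;

2) the charges in (1) be nonanticipating, with $w^N\in[a,b]$ for $X^N\in D$ and $w^N=0$ otherwise.

Then, almost surely, $Q(N)\to\infty$ and

$$\frac{\mu^N}{Q(N)}\to\nu\ \text{ weakly},\qquad \frac{\varphi^N}{Q(N)}\to\bar u-u\ \text{ in }L^1(M). \tag{4}$$

All four theorems of this paper are proved in the Appendix.

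## 4. LOCALIZATION OF THE SOLUTION

Let $T_N(A)$ be the number of points $X^0,\dots,X^N$ in $A$. The following is the main result.

**THEOREM 3.** Let the conditions of Theorem 2 hold, and let $\overline D\ne M$. Then, almost surely,

$$\frac{Q(N)}{\ln N}\to\frac1{u^*}. \tag{5}$$

Moreover, for each nonempty closed set $A$ and each nonempty open set $A'$, almost surely,

$$\limsup_{N\to\infty}\frac{\ln T_N(A)}{\ln N}\leqslant\frac{\max_A u}{u^*},\qquad \liminf_{N\to\infty}\frac{\ln T_N(A')}{\ln N}\geqslant\frac{\sup_{A'}u}{u^*}. \tag{6}$$

Thus the trajectory is dense in $M$. Nevertheless, the fraction of trials outside any neighborhood of $\{u=u^*\}$ is eventually bounded by a negative power of $N$.

**COROLLARY.** Let $f$ be continuous, let $\min f<c+\varepsilon<\max f$, and let the domain in (2) be stable. Then the number of trials in $D$ under rule (2) almost surely satisfies

$$\frac{T_N(D)}{\ln N}\to\frac1{u^*}\left[\int_D\frac{dx}{f(x)-c}+\frac{|M\setminus D|}{\varepsilon}\right]. \tag{7}$$

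To obtain (7), write $T_N(D)=\int(f-c)^{-1}d\mu^N$ and apply (4) and (5), noting that $f-c=\varepsilon$ on $\partial D$.

The level can also be chosen by the search itself. Put $w^0=1$ and, for $N\geqslant1$,

$$l_N=\min_{j\leqslant N}f(X^j)+\frac{K(N-1)-\sqrt N}{N},\qquad w^N=1\{f(X^N)>l_N\}. \tag{8}$$

**THEOREM 4.** Let $f$ be continuous on $M$. Then the process (1), (8) almost surely satisfies

$$\frac1N\sum_{j=1}^N f(X^j)\to\min_M f .$$

If $f$ is Hölder continuous with exponent $\sigma\in(0,1]$, the error is almost surely $O(N^{-\sigma/(8n(n+1))})$.

## 5. DISCUSSION

The limits (4)–(6) depend only on the set $D$. They do not involve the step radius, the sizes of the charges, or the heights of the barriers of $f$ inside $D$. In simulated annealing, by comparison, the constant of the logarithmic schedule must be chosen with regard to the depths of the local minima [11].

Consider an example. Suppose that $\{f\leqslant l\}$, where $l=c+\varepsilon$, consists of finitely many disjoint ellipsoids. On the $i$th of them let $f$ be quadratic, with minimum $f_i$ and Hessian $H_i$. There

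$$u=\frac{l-f}{\operatorname{tr}H_i}.$$

The search concentrates at the centers with the largest ratio $(l-f_i)/\operatorname{tr}H_i$. Among minima of equal value it therefore selects the flattest, although it computes no derivatives of $f$. In a selected ellipsoid, the frequency of trials near $x$ has logarithmic order

$$N^{-(f(x)-f_i)/(l-f_i)}.$$

This is the Gibbs weight at temperature $(l-f_i)/\ln N$. The example also shows that, for a fixed level, the selected point need not be a global minimizer.

The Newtonian kernel enters the proof of Theorem 2 in two ways. First, $\Delta\varphi^N\leqslant Q(N)$, so a well that does not meet $D$ cannot be deeper than $Q(N)u$. This forces most new charges to be approximate local minimizers of $\varphi^N+Q(N)u$. Second, the maximum principle converts local minimality into global convergence of the charge.

For $n\geqslant3$ and $K(N)$ of order $N$, estimate (3) gives $K(N)^{-1/n}$, the best order possible for that many points. This is the order obtained in [3] with global minimization and equal charges.

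We make no claim of computational superiority. Theorems 2 and 3 give no rate of approach to their limits, and the cost of sampling the explicit density in (1) is not counted. The exponent in Theorem 4 has not been optimized. Algebraic convergence is also known for other derivative-free searches, for example [12].

## 6. CONCLUSION

For the search (1) on the torus and a stable nonperspective domain, we have determined the limiting field, the asymptotic number of returns to the domain, and the set on which the trials concentrate. All three are expressed through the mean entrance time $u$. A self-adjusting level gives global minimization for every continuous objective. Unbounded search spaces and error terms in (5) remain to be studied.

## APPENDIX

**Notation.** Subscripts count charges rather than steps. Thus $x_k$ is the $k$th charged point, $w_k$ is its charge, and $\mu_k,\varphi_k,Q_k$ are the values just after it is placed. We have $ak\leqslant Q_k\leqslant bk$.

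The $k$th *excursion* consists of the trials after $x_k$, up to and including $x_{k+1}$. It is an initial segment of the *frozen chain*, that is, the chain (1) with the fixed potential $\varphi_k$. Enlarging the probability space, we continue each frozen chain indefinitely.

For a frozen potential $\varphi$, put $\pi(dx)=e^{-\varphi}dx$. Let $\bar g(z)$ be the $\pi$-mean of $g$ on $B(z,\alpha)$, and let $v$ be the volume of this ball. The transition operator

$$\mathcal Pg(x)=v^{-1}\int_{B(x,\alpha)}\bar g(z)\,dz$$

is symmetric in $L^2(\pi)$. Its Dirichlet form is

$$\mathcal D(g)=\langle g,g-\mathcal Pg\rangle_\pi=v^{-1}\int_M dz\int_{B(z,\alpha)}(g-\bar g(z))^2\,d\pi .$$

For $d(x,y)<\alpha$, its transition density is at least a positive constant times $e^{-\varphi(y)}$. Hence the frozen chain visits every nonempty open set infinitely often.

Let $\eta_s$ be a fixed smooth radial probability density, rescaled to have support in $B(0,s)$. Since $\Delta G\leqslant1$,

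$$\eta_s*G\leqslant G+s^2. \tag{A.1}$$

If a bounded probability density $q$ vanishes outside $S$, Jensen's inequality gives

$$-\ln\pi(S)\leqslant\int q\varphi\,dx+\ln\sup q. \tag{A.2}$$

Let $U_k$ be the first center drawn after $x_k$. For $s\leqslant\alpha/20$, put

$$I_k=1\{d(U_k,x_k)<\alpha/4\},\qquad J_k=1\{d(U_k,x_k)>\alpha-3s\}.$$

This pair is independent of the preceding history, with $EI_k=4^{-n}$ and $EJ_k\leqslant3ns/\alpha$. For the Liapunov functions $V_k$ specified below, we write

$$m_k=\min_{\overline B(x_k,\alpha/2)}V_k,\qquad \gamma_k=V_k(x_k)-m_k .$$

Constants $C$ do not depend on $k$, $K$, $N$, or $s$. Constants $C_s$ may depend on $s$.

**Proof of Theorem 1.** Fix $1\leqslant K\leqslant N+1$. It suffices to show that (3) fails on $\{K(N)=K\}$ with probability at most $N^{-4}$. Since $W_2$ is bounded, we may assume $K\geqslant C_1\ln N$ with $C_1$ large. Put

$$s=K^{-1/n},\qquad \ell=K^{1-2/n}+\ln N,\qquad V_k=\eta_s*\varphi_k .$$

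The quantities $Ks^2$, $\sup\eta_s*G$, and $\ln\sup\eta_s$ are at most $C\ell$, and $\ell\leqslant CK$.

Let $\Lambda_k=-\ln\pi(B(U_k,\alpha))$, where $\pi$ corresponds to $\varphi_k$. Given $U_k$, the first point of the frozen chain has $\pi$-density at most $e^{\Lambda_k}$. By symmetry of $\mathcal P$, so does every later point. Each point therefore satisfies $\varphi_k>\Lambda_k+8\ln N$ with probability at most $N^{-8}$.

By a union bound and (A.1), outside an event of probability $N^{-6}$ we have, on $\{K(N)=K\}$,

$$V_{k+1}(x_{k+1})\leqslant\Lambda_k+C\ell\qquad(k<K). \tag{A.3}$$

Taking $q$ uniform in (A.2) gives $\Lambda_k\leqslant CK$. Also $V_k\geqslant-CK$ and $V_1(x_1)\leqslant C\ell$. Thus (A.3) implies $\gamma_k\leqslant C_2K$ for $k\leqslant K$.

We now estimate $\Lambda_k$ more closely, using (A.2) in three cases.

If $I_k=1$, center $\eta_s$ at the point where $m_k$ is attained. This gives $\Lambda_k\leqslant m_k+C\ell$.

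If $I_k=J_k=0$, center $\eta_s$ at $x_k$. This gives $\Lambda_k\leqslant V_k(x_k)+C\ell$.

If $J_k=1$, the ball $B(U_k,\alpha)$ still contains a spherical sector of radius $s$ and half-angle $\pi/3$ with vertex $x_k$. It therefore carries at least a fraction $c_n>0$ of $\eta_s(\cdot-x_k)$. By (A.1), the function $\varphi_k-m_k+Q_ks^2$ is nonnegative on $B(x_k,s)$, and its mean under $\eta_s(\cdot-x_k)$ is $\gamma_k+Q_ks^2$. Restricting this density to $B(U_k,\alpha)$ and normalizing gives $\Lambda_k\leqslant m_k+c_n^{-1}\gamma_k+C\ell$.

In all cases,

$$\Lambda_k\leqslant V_k(x_k)-\xi_k\gamma_k+C\ell,\qquad \xi_k=I_k-c_n^{-1}J_k .$$

Summing (A.3), we obtain $\sum_{k<K}\xi_k\gamma_k\leqslant CK\ell$.

The variable $\xi_k$ is bounded, and its mean is at least $4^{-n}/2$ when $C_1$ is large. Hence, for some $t_0=t_0(n)>0$,

$$E\exp[t(4^{-n-1}-\xi_k)]\leqslant1\qquad(0\leqslant t\leqslant t_0).$$

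Take $t_k=t_0\min\{1,\gamma_k/(C_2K)\}$, with $t_k=0$ if the $k$th charge does not exist. The partial products of $\exp[t_k(4^{-n-1}-\xi_k)]$ form a supermartingale. By Markov's inequality, outside a further event of probability $N^{-6}$,

$$\sum_{k\leqslant K}\gamma_k\leqslant CK\ell .$$

Consider the positive definite kernel

$$R=\eta_s*\eta_s*(G-\eta_{\alpha/4}*G).$$

By (A.1), $R*\mu_k(x_k)\leqslant\gamma_k+Q_ks^2$. Since $R(0)\geqslant0$,

$$\iint R(x-y)\,d\mu_K\,d\mu_K\leqslant2\sum_{k\leqslant K}w_k\,R*\mu_k(x_k)\leqslant CK\ell .$$

The Fourier coefficients of $\eta_{\alpha/4}$ at nonzero frequencies are bounded away from $1$. It follows that

$$\|\eta_s*\mu_K/Q_K-1\|_{\dot H^{-1}}^2\leqslant C\ell/K .$$

Finally, $W_2(p\,dx,dx)\leqslant2\|p-1\|_{\dot H^{-1}}$ for every probability density $p$ [13], and smoothing by $\eta_s$ moves a probability measure by at most $s$ in $W_2$. This proves (3). ∎

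**Facts about balayage.** From now on, constants may depend on $D$. We use the classical identity

$$u_F=\int_M u_F\,dx-G*\nu_F, \tag{A.4}$$

valid everywhere for nonempty open $F$; see [14] for background. To verify it, note that $u_F$ is bounded. Dynkin's formula and the symmetry of killed Brownian motion give $\Delta u_F=\nu_F-1$, so (A.4) holds almost everywhere. Both sides are the pointwise limits of their heat regularizations, so it holds everywhere.

In particular, $u$ is upper semicontinuous. Put $u^s=\eta_s*u$. By (A.1) and (A.4), $u^s\geqslant u-s^2$. Hence $u^s$ and $\eta_s*u^s$ converge to $u$ pointwise and boundedly as $s\to0$.

If $D$ is stable and $\bar\mu$ is a probability measure of finite energy on $\overline D$, then

$$\int u\,d\bar\mu=0. \tag{A.5}$$

Indeed, for $F=D^r$, identity (A.4) gives

$$0=\int u_F\,d\bar\mu=\int u_F\,dx-\iint G(x-y)\,d\nu_F\,d\bar\mu .$$

It also bounds the energy of $\nu_F$ by $\bar u$. Stability gives $u_F\to u$ in $L^1$, so $\nu_F\to\nu$ weakly in the energy space. Letting $r\to0$ proves (A.5).

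The following lemma adapts the usual bound on a Green function by the resistance of a path; compare [15, Chapter 2].

**LEMMA 1.** Let a frozen chain start at any point $x$. Let $r\leqslant\alpha/4$ and $0<\theta\leqslant1$. Suppose that the balls $S_i=B(y_i,r)$, $0\leqslant i\leqslant m$, satisfy

$$d(y_{i-1},y_i)\leqslant\alpha/2,\qquad \pi(S_i)\geqslant e^{-h},\qquad \theta\pi(S_m)\geqslant e^{-h}.$$

At each visit to $S_m$ after time zero, stop the chain with probability $\theta$. Let $T$ be the stopping time, and let $L(A)$ count the visits to a Borel set $A$ at times $1,\dots,T$. Then, for $t\geqslant1$,

$$P\{d(U^0,y_0)<\alpha-r,\ \ L(A)>t^2e^h\pi(A)\}\leqslant C(n,\alpha)/t .$$

*Proof.* Pass to a shortest subchain with the same endpoints. Its centers with even indices are more than $\alpha/2$ apart, so $m\leqslant C$.

Put $Z=B(x,\alpha)\cap B(y_0,\alpha-r)$. Let $p$ be the $\pi$-density of $X^1$ on the event $U^0\in Z$. Since $S_0\subset B(z,\alpha)$ for $z\in Z$,

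$$p\leqslant e^h,\qquad \langle p,g\rangle_\pi=v^{-1}\int_Z\bar g(z)\,dz .$$

Write $[g]_i$ for the $\pi$-mean of $g$ on $S_i$. Whenever $S_i\subset B(z,\alpha)$,

$$([g]_i-\bar g(z))^2\leqslant e^h\int_{B(z,\alpha)}(g-\bar g(z))^2\,d\pi .$$

Both $S_{i-1}$ and $S_i$ lie in $B(z,\alpha)$ when $d(z,y_i)<\alpha/4$. Averaging over these $z$ gives $([g]_i-[g]_{i-1})^2\leqslant Ce^h\mathcal D(g)$. With $\kappa=\theta1_{S_m}$, we also have $[g]_m^2\leqslant e^h\int\kappa g^2d\pi$. Combining these bounds with the displayed inequality for $i=0$ and $z\in Z$, we get

$$\langle p,g\rangle_\pi^2\leqslant Ce^h\left[\mathcal D(g)+\int\kappa g^2d\pi\right]. \tag{A.6}$$

Define $g_0=0$ and $g_{j+1}=(1-\kappa)(p+\mathcal Pg_j)$. These bounded functions increase to a limit $g$ and satisfy

$$(1+\kappa)g_j\leqslant p+\mathcal Pg_j .$$

Multiplying by $g_j$ and integrating shows that the bracket in (A.6), for $g_j$, is at most $\langle p,g_j\rangle_\pi$. Therefore $\langle p,g\rangle_\pi\leqslant Ce^h$. For $S=\{g\leqslant te^h\}$, it follows that

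$$P\{U^0\in Z,\ X^1\notin S\}\leqslant C/t .$$

Repeat the recursion with $p1_S$ in place of $p$, obtaining $g'_j\uparrow g'$. On $S$ we have $g'_j\leqslant g\leqslant te^h$. Off $S$ we have $g'_{j+1}\leqslant\sup g'_j$. By induction, $g'\leqslant te^h$ everywhere.

On the event $\{U^0\in Z,\ X^1\in S\}$, the expected occupation measure up to $T$ has $\pi$-density $p1_S+\mathcal Pg'\leqslant2te^h$. Markov's inequality completes the proof. ∎

For the $k$th excursion we take $t=k^2$, so that the exceptional probabilities are summable. If $A=\{\varphi_k>h+5\ln k\}$, then $t^2e^h\pi(A)<1$ for $k\geqslant2$. The lemma then says that this set is not visited up to time $T$.

Until the proof of Theorem 4, assume the conditions of Theorem 2. Every excursion is finite, so there are infinitely many charges. We now use the Liapunov function

$$V_k=\eta_s*(\varphi_k+Q_ku),\qquad H_k=\min_{\overline B(U_k,\alpha-3s)}V_k .$$

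It satisfies

$$V_k\geqslant-Ck,\qquad |V_k|+|\nabla V_k|\leqslant C_sk,\qquad |V_{k+1}-V_k|\leqslant C_s .$$

Let $L_k(A)$ count the visits to $A$ during the $k$th excursion.

**LEMMA 2.** Fix $s\leqslant\alpha/20$, $\delta>0$, and a Borel set $A$. Almost surely, for all large $k$,

$$\varphi_k(x_{k+1})\leqslant H_k+\delta k,\qquad L_k(A)\leqslant\int_A e^{H_k+\delta k-\varphi_k}\,dx .$$

*Proof.* For $r<s$, put

$$F=\{y\mid\overline B(y,r)\subset D\},\qquad \psi=\eta_r*\varphi_k .$$

As $r\downarrow0$, the open sets $F$ increase to $D$. Thus $u_F\to u$ in $L^1$, and also $\eta_r*G\to G$ in $L^1$. We can therefore fix $r$, independently of $k$, so that $F$ is nonempty and

$$\eta_s*(\psi+Q_ku_F)\leqslant V_k+\delta k/4 .$$

Choose a finite net of $M$, of mesh at most $s$, so fine that $V_k$ changes by at most $\delta k/4$ between any point and its nearest net point. For each net point $y$, the last inequality provides $y_0\in B(y,s)$ with

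$$\psi(y_0)+Q_ku_F(y_0)<h_0:=V_k(y)+\delta k/4+1 .$$

Let $W$ be the component of $\{\psi<h_0\}$ containing $y_0$. We claim that $W$ meets $F$. Otherwise, the exit time $\tau$ of Brownian motion from $W$ is at most $\tau_F$. Since $\Delta\psi\leqslant Q_k$, Dynkin's formula would give the contradiction

$$h_0=E_{y_0}\psi(\beta_\tau)\leqslant\psi(y_0)+Q_ku_F(y_0).$$

Hence $W$ contains a chain $y_0,\dots,y_m$, with steps at most $\alpha/2$, such that $B(y_m,r)\subset D$. By (A.2), Lemma 1 applies conditionally on the past, with $\theta=1$ and $h=h_0+\ln\sup\eta_r$. The excursion ends no later than $T$.

Apply Lemma 1 and the Borel–Cantelli lemma for every net point, both to $A$ and to $\{\varphi_k>h+5\ln k\}$. Then take the net point nearest to the minimizer defining $H_k$. For this point, $d(U_k,y_0)<\alpha-r$, and $h+5\ln k\leqslant H_k+\delta k$ for large $k$. Both assertions follow. ∎

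**Proof of Theorem 2.** We let $s$ run through a fixed sequence tending to zero, so that the almost sure statements below hold simultaneously. Let $\bar\mu$ be any weak limit point of $\mu_K/Q_K$. Limits in $K$ are taken along the corresponding subsequence.

*Step 1: finite energy.* Lemma 2, with $s=\alpha/20$ and $\delta=1$, gives $\varphi_k(x_{k+1})\leqslant C_0k$ for large $k$. Summing over $k$, for each fixed $t>0$ we obtain

$$\iint\min\{G(x-y),t\}\,d\mu_K\,d\mu_K\leqslant CK^2+O(K),$$

where $C$ does not depend on $t$. Thus $\bar\mu$ has finite energy. It is supported on $\overline D$, so (A.5) gives

$$e_s:=s+\int(u^s+\eta_s*u^s)\,d\bar\mu\to0\qquad(s\to0).$$

*Step 2: the charges are approximate local minimizers.* By (A.1) and Lemma 2 with $\delta=s$, for large $k$,

$$V_{k+1}(x_{k+1})\leqslant\min\{H_k,C_0k\}+Ck\,[s+u^s(x_{k+1})].$$

If $I_k=1$, then $H_k\leqslant m_k$. If $J_k=0$, then $H_k\leqslant V_k(x_k)$. Since $V_k\geqslant-Ck$, in every case

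$$\min\{H_k,C_0k\}\leqslant V_k(x_k)-I_k\gamma_k+CkJ_k .$$

Sum over $k\leqslant K$. Replacing $I_k$ and $J_k$ by their means changes the sum by a martingale with increments at most $C_sk$. This martingale is almost surely $o(K^2)$. Consequently,

$$\limsup K^{-2}\sum_{k\leqslant K}\gamma_k\leqslant Ce_s .$$

Put $\gamma_k'=\eta_s*V_k(x_k)-m_k\geqslant0$. By (A.1), $\gamma'_k\leqslant\gamma_k+Q_k[s^2+\eta_s*u^s(x_k)]$. Hence

$$\limsup K^{-2}\sum_{k\leqslant K}\gamma'_k\leqslant Ce_s. \tag{A.7}$$

*Step 3: identification of the limit.* Put $p_k=\eta_s*\mu_k$ and $q=\eta_s*\nu$. By (A.4),

$$-\Delta V_k=p_k-Q_kq .$$

For $\lambda>0$ and $O_z=B(z,\alpha/8)$, define

$$\mathcal J_k(z)=\max_{\chi\in H^1_0(O_z)}\int_{O_z}\left[2\chi p_k-|\nabla\chi|^2-\lambda q\chi^2\right]dx,\qquad \mathcal J_0=0 .$$

The maximizer $\chi_k$ solves $-\Delta\chi_k+\lambda q\chi_k=p_k$ with zero boundary values. The function $V_k-\min_{\overline O_z}V_k+Q_k/\lambda$ is a nonnegative supersolution of this equation. By the maximum principle,

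$$\chi_k\leqslant V_k-\min_{\overline O_z}V_k+Q_k/\lambda .$$

Using $\chi_k$ as a test function for $\mathcal J_{k-1}(z)$ gives

$$\mathcal J_k(z)-\mathcal J_{k-1}(z)\leqslant2w_k\int_{O_z}\chi_k(x)\,\eta_s(x-x_k)\,dx .$$

If $O_z$ meets $B(x_k,s)$, then $\min_{\overline O_z}V_k\geqslant m_k$. Integrating over $z$ and summing over $k$, we find

$$\frac1{|O_0|}\int_M\mathcal J_K(z)\,dz\leqslant2b\sum_{k\leqslant K}\gamma_k'+\frac{Q_K^2+bQ_K}{\lambda}. \tag{A.8}$$

For a lower bound, take $g\in C^\infty(M)$ and $\zeta\in C_c^\infty(O_0)$ with $0\leqslant\zeta\leqslant1$. Put $\rho=|O_0|^{-1}\int\zeta\,dx$, and test $\mathcal J_K(z)$ with

$$\chi=(Q_K/\lambda)\,\zeta(\cdot-z)\,g .$$

Multiply (A.8) by $\lambda/Q_K^2$ and pass to the limit in $K$. By (A.7),

$$2\rho\int\eta_s*g\,d\bar\mu-\int\eta_s*(g^2)\,d\nu-\frac{C(\zeta,g)}{\lambda}\leqslant1+C\lambda e_s .$$

Let first $s\to0$, then $\lambda\to\infty$, and finally $\rho\to1$. We obtain

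$$2\int g\,d\bar\mu-\int g^2\,d\nu\leqslant1 .$$

Substitute $g=1+tg_1$ and let $t\to0$ from both sides. This gives $\int g_1\,d\bar\mu=\int g_1\,d\nu$ for every smooth $g_1$, so $\bar\mu=\nu$. The convergence of the potentials follows from (A.4) by approximating $G$ in $L^1$ by smooth kernels. ∎

**Proof of Theorem 3.** By Theorem 2 and (A.1), for fixed $s$ and uniformly on $M$,

$$\eta_s*\varphi_k=Q_k[\bar u-u^s+o(1)],\qquad \varphi_k\geqslant Q_k[\bar u-u^s-s^2-o(1)]. \tag{A.9}$$

In particular, $H_k=Q_k[\bar u+o(1)]$.

*Upper bound.* For closed $A$, upper semicontinuity gives $\limsup_{s\to0}\max_Au^s\leqslant\max_Au$. Lemma 2 and (A.9), with arbitrarily small $s$ and $\delta$, now imply

$$L_k(A)\leqslant\exp\{Q_k[\max_Au+o(1)]\}.$$

Summing over $k\leqslant K(N)$, which includes the current excursion, gives

$$\limsup\frac{\ln T_N(A)}{Q(N)}\leqslant\max_Au. \tag{A.10}$$

*Lower bound.* We show that, for nonempty open $A'$,

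$$\liminf\frac{\ln T_N(A')}{Q(N)}\geqslant\sup_{A'}u. \tag{A.11}$$

Note that $u>0$ outside $\overline D$ and that $\operatorname{supp}\nu=\overline D$. If $u$ vanishes on $A'$, then $\nu(A')>0$. The set is therefore visited, and (A.11) holds.

Otherwise, take $y\in A'$ with $u(y)>0$, and let $x^\circ$ be a nearest point of $\overline D$. On the segment between them choose $y_0,\dots,y_m=y$, with steps at most $\alpha/2$, so that

$$d(y_0,x^\circ)<\alpha/4,\qquad u(y_i)>0\quad\text{for all }i .$$

If $y\in\overline D$, take $m=0$. Fix a small $\delta>0$ with $4\delta<\min_iu(y_i)$. Choose $s$ with $s^2<\delta/2$ and $B(y,s)\subset A'$.

By (A.2), (A.9), and $u^s\geqslant u-s^2$, for large $k$,

$$\pi(B(y_i,s))\geqslant\exp\{-Q_k[\bar u-u(y_i)+\delta]\}.$$

These inequalities depend only on the history before the $k$th excursion. Whenever they hold, Lemma 1 applies with

$$r=s,\qquad h=Q_k(\bar u-2\delta),\qquad \theta=\exp\{-Q_k[u(y)-3\delta]\}.$$

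The number of visits to $B(y,s)$ up to time $T$ is geometric with parameter $\theta$. It is smaller than $k^{-2}/\theta$ with probability at most $k^{-2}$.

Call an index $k$ *suitable* if $d(x_k,x^\circ)<\alpha/4$ and $I_k=1$. For such an index, $d(U_k,y_0)<\alpha-s$. By the Borel–Cantelli lemma, for every large suitable $k$ the frozen chain visits $A'$ at least $k^{-2}/\theta$ times before its potential exceeds $h+5\ln k$. All these visits belong to the actual excursion if

$$\varphi_k(x_{k+1})>Q_k(\bar u-\delta). \tag{A.12}$$

Condition (A.12) fails for only $o(K)$ indices $k\leqslant K$. Indeed, apply (A.9) with a small radius $s'$. For large $k$, failure implies $u^{s'}(x_{k+1})\geqslant\delta/2$. By Theorem 2, the upper density of such indices is at most $C\delta^{-1}\int u^{s'}d\nu$. This tends to zero with $s'$, by (A.5) applied to $\nu$.

On the other hand, $\nu(B(x^\circ,\alpha/4))>0$. Apply Theorem 2 to a nonnegative continuous function supported in this ball and positive at $x^\circ$, and apply the martingale strong law to $I_k$. It follows that, for all large $K$, the number of suitable indices in $[(1-\delta)K,K)$ is at least a positive constant times $K$. At least one of them satisfies (A.12).

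Take $K=K(N)$. The excursion with this index is completed by time $N$, and its total charge satisfies $Q_k\geqslant(1-\delta b/a)Q(N)$. Hence

$$\liminf\frac{\ln T_N(A')}{Q(N)}\geqslant(1-\delta b/a)\,[u(y)-3\delta].$$

Letting $\delta\to0$ and $u(y)\to\sup_{A'}u$ along sequences proves (A.11).

For $A=A'=M$, inequalities (A.10) and (A.11) give $\ln N/Q(N)\to u^*>0$. This is (5), and (6) follows. ∎

**Proof of Theorem 4.** If $K(N-1)<\sqrt N$, rule (8) charges $X^N$. By induction, $K(N)\geqslant\sqrt N$. Theorem 1 and the Borel–Cantelli lemma therefore give, almost surely for large $k$,

$$W_2(\mu_k/k,dx)\leqslant k^{-1/(2n)}.$$

Let $x^*$ be a minimizer of $f$, and let $\omega$ be its modulus of continuity. Put $r_k=k^{-1/(4n(n+1))}$. The function $\zeta=(r_k-d(\cdot,x^*))_+$ is $1$-Lipschitz, and its integral is a positive constant times $k^{-1/(4n)}$. Applying the last estimate at $k$ and at $\lfloor k/2\rfloor$ gives

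$$\sum_{k/2<i\leqslant k}\zeta(x_i)\geqslant\frac k2\int\zeta\,dx-2k^{1-1/(2n)}>0$$

for large $k$. Thus some $i\in(k/2,k]$ satisfies $f(x_i)-f(x^*)\leqslant\omega(r_k)$.

Take $k=K(N)$, and write $x_i=X^j$ with $j\leqslant N$. Since this trial was charged, (8) implies

$$i-1\leqslant\sqrt N+N\omega(r_k).$$

Put

$$\delta_N=N^{-1/2}+\omega\left(N^{-1/(8n(n+1))}\right).$$

We have shown that $K(N)=O(N\delta_N)$ and that the best value observed by time $N$ is at most $f(x^*)+\delta_N$. Hence $l_N\leqslant f(x^*)+O(\delta_N)$. Every uncharged trial satisfies $f(X^j)\leqslant l_j$, so

$$\sum_{j=1}^N[f(X^j)-f(x^*)]\leqslant K(N)\,(\max f-\min f)+O\left(\sum_{j=1}^N\delta_j\right).$$

The right side is $o(N)$ for continuous $f$. For Hölder continuous $f$ it is $O(N^{1-\sigma/(8n(n+1))})$. ∎
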